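# Sparse and Quantized Kernel Matrices Beyond Universality: A Deterministic Equivalent with Skewness and Lattice Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsifying or quantizing the entries of a Gram matrix makes spectral clustering cheaper. Liao, Couillet and Mahoney described the effect of these operations by a deterministic equivalent for the resolvent, in which the noise enters only through its kurtosis. We show that their formula is incomplete, and we prove the general one. It allows arbitrary bounded means, any noise law with finite moments, and kernels with jumps. It also determines the isolated eigenvalues and their eigenvector alignments. Two corrections appear: one for skewed noise, and one, of unbounded rank, for lattice noise passed through a discontinuous kernel. As a result, one-bit quantization can create arbitrarily many spurious spikes. It can also produce an informative top eigenvector at vanishing signal-to-noise ratio.

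## 1 Introduction

Spectral clustering of $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ requires the leading eigenvectors of a dense $n\times n$ matrix. To save time and memory, one may threshold or quantize its entries and work with

$$K=\big\{1_{i\ne j}\,f(\mathbf x_i^{\mathsf T}\mathbf x_j/\sqrt p)/\sqrt p\big\}_{i,j=1}^n .$$

Liao, Couillet and Mahoney (2020), henceforth LCM, studied $K$ for $n$ proportional to $p$. Their data are $\mathbf x_i=v_i\mu+\mathbf z_i$, with labels $v_i=\pm1$ and i.i.d. sub-exponential noise entries. Their Theorem 1 approximates the resolvent of $K$ by a scalar matrix plus a matrix of rank two. They deduce that there are at most two spurious spikes, and that clustering requires $\|\mu\|^2$ to exceed a threshold which is smallest for linear $f$.

The bulk of the spectrum is well understood, also for rough kernels (Cheng and Singer, 2013; Do and Vu, 2013; Lu and Yau, 2022; Dubova et al., 2023). Sharp results on individual eigenvalues have required more regularity. The argument of LCM relies on Liao and Couillet (2019) and on Fan and Montanari (2019). The latter treat polynomial $f$ with symmetric noise, and odd $C^1$ functions with Gaussian noise. Feldman et al. (2024) prove a phase transition for odd continuous kernels and Gaussian data, and Kogan et al. (2024) treat analytic kernels on Boolean data. For threshold kernels on Gaussian or spherical data, Fernandez and Zhu (2026) give norm bounds that are sharp up to a logarithmic factor.

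Hard thresholds and quantizers have jumps, and this changes the answer. Take $\pm1$ noise, $p$ odd, $f=\operatorname{sign}$ and $\mu=e_1/3$. Each $\mathbf z_i^{\mathsf T}\mathbf z_j$ is an odd integer, and the signal moves it by at most $7/9$. Thus $K$ is *the same matrix* as for $\mu=0$. The formula of LCM gives different limits in the two cases, so it cannot hold in its stated generality.

This paper determines the equivalent that does hold. The contributions are as follows.

1. For arbitrary bounded means, hence any number of classes, and any noise law with finite moments, we obtain:
   - (a) a deterministic equivalent for Riemann integrable kernels of polynomial growth, valid also against data-dependent vectors, and explicit for kernels of bounded variation (Theorem 1);
   - (b) in the latter case, the number, positions and eigenvector alignments of the isolated eigenvalues, on both sides of the bulk and inside its gap (Theorem 2);
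   - (c) a closed form for non-lattice noise, which reduces to that of LCM when the skewness vanishes (Corollary 1).
2. For the sign kernel on discrete data, we prove that:
   - (a) pure noise can produce an arbitrarily large number of spikes (Corollary 2);
   - (b) the top eigenvector can be correlated with the labels although $\|\mu\|\to0$ (Corollary 3).

## 2 System model and preliminaries

**Basic setup.** Let $\mathbf x_i=\mu_i+\mathbf z_i$, where the means $M=[\mu_1,\dots,\mu_n]$ are deterministic. The entries of $Z=[\mathbf z_1,\dots,\mathbf z_n]$ are independent copies of a fixed random variable $\zeta$. Put

$$\kappa_3=\mathbb E\zeta^3,\qquad \kappa=\mathbb E\zeta^4,\qquad \psi(\mathbf z)=(\|\mathbf z\|^2-p)/\sqrt p .$$

We call $\zeta$ *lattice* if it takes values in some $b+d\mathbb Z$. In that case we set $h=d^2$ for the largest such $d$. Otherwise we set $h=0$.

**Hermite coefficients.** Let $\phi$ be the standard normal density. Let $a_l=a_l(f)$ be the coefficients of $f$ in the orthonormal Hermite basis of $L^2(\phi)$, and let $\nu=\sum_{l\ge1}a_l^2$.

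**Assumption 1.** We have $p/n\to c\in(0,\infty)$ and $\max_i\|\mu_i\|=O(1)$. The variable $\zeta$ has mean zero, variance one and finite moments of all orders. The function $f$ is Borel and Riemann integrable on compact intervals, with $|f(t)|\le C(1+|t|)^C$ and $a_0=0$.

**Assumption 2.** The pointwise total variation of $f$ on $[-t,t]$ is at most $C(1+t)^C$.

The sparsification, quantization and binarization functions of LCM satisfy both assumptions. LCM impose an $L^2$ condition under the law of $\mathbf z_i^{\mathsf T}\mathbf z_j/\sqrt p$. We use pointwise conditions because, for discrete noise, the signal moves the argument of $f$ off the support of that law.

**Random matrix theory.** Let $Q(z)=(K-zI)^{-1}$. For a deterministic $\bar Q$, we write $Q\leftrightarrow\bar Q$ if $u^{\mathsf T}(Q-\bar Q)w\to0$ and $\frac1n\operatorname{tr}A(Q-\bar Q)\to0$ almost surely, for all deterministic $u,w,A$ of bounded norm.

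For $\Im z>0$, the equation

$$-\frac1m=z+\frac{a_1^2m}{c+a_1m}+\frac{\nu-a_1^2}{c}\,m \tag{1}$$

has a unique solution $m(z)$ with $\Im m>0$. It is the Stieltjes transform of a compactly supported law $\omega$ (Cheng and Singer, 2013; Fan and Montanari, 2019). Define

$$\vartheta(z)=-\frac1{m(z)},\qquad \lambda(\theta)=\theta+\frac{a_1^2}{c\theta-a_1}+\frac{\nu-a_1^2}{c\theta}.$$

Then $\lambda(\vartheta(z))=z$ off $\operatorname{supp}\omega$. Moreover, as recalled in Appendix A.1, $\vartheta$ maps $\mathbb R\setminus\operatorname{supp}\omega$ bijectively onto

$$\mathcal O=\{\theta\in\mathbb R\setminus\{0,a_1/c\}:\lambda'(\theta)>0\}.$$

**The population operator.** Let $\mathcal H$ be the Hilbert space of random vectors $u=(u_i(\mathbf z_i))_{i\le n}$, whose $i$th entry depends only on the $i$th sample, with $\langle u,w\rangle=\mathbb E\,u^*w$. It contains the deterministic vectors. Let $\mathcal P$ be the orthogonal projection onto $\{Z^{\mathsf T}b:b\in\mathbb C^p\}$.

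A *kernel matrix* is a symmetric matrix $R$ with zero diagonal whose entry $R_{ij}$ is a function of $(\mathbf z_i,\mathbf z_j)$. Its population operator on $\mathcal H$ is

$$(\mathcal T_Ru)_i=\mathbb E[(Ru)_i\mid\mathbf z_i].$$

A sequence of real $u\in\mathcal H$ is *regular* if $u=u^0+u^1$, where $u^0$ is deterministic with bounded norm and $\max_i\|u_i^1\|_{L^q}=O(n^{-1/2})$ for every $q$.

## 3 Main technical results

The first theorem compares the resolvent of $K$ at $z$ with that of $\mathcal T_K$ at $\vartheta(z)$, and then computes $\mathcal T_K$. The lattice enters through the $h$-periodic function

$$A_p(s)=h\sum_{j\in\mathbb Z}(f\phi)\Big(\frac{s+jh}{\sqrt p}\Big),$$

with $A_p=0$ when $h=0$.

**Theorem 1 (Deterministic equivalent).** *Let Assumption 1 hold.*

*(i) For $z\in\mathbb C\setminus\mathbb R$ and regular $u,w$,*

$$u^{\mathsf T}Q(z)w-\big\langle u,(\mathcal T_K-\vartheta(z))^{-1}w\big\rangle\to0$$

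*in probability. The convergence is almost sure under Assumption 2.*

*(ii) Under Assumption 2, $\|\mathcal T_K-\bar{\mathcal T}\|\to0$. Here*

$$(\bar{\mathcal T}u)_i(\mathbf z)=\frac1p\sum_{j=1}^n\mathbb E_{\mathbf z'}\big[\bar k_{ij}(\mathbf z,\mathbf z')u_j(\mathbf z')\big],$$

*where $\mathbf z'$ is an independent noise vector and, with $S=(\mathbf z+\mu_i)^{\mathsf T}(\mathbf z'+\mu_j)$,*

$$\bar k_{ij}=a_1S+\frac{a_2}{\sqrt2}\big(\psi(\mathbf z)+\psi(\mathbf z')\big)+\frac{\kappa_3^2a_3}{\sqrt6}+A_p(S). \tag{2}$$

*Moreover $Q\leftrightarrow\bar Q$, where $\bar Q$ is the compression of $(\bar{\mathcal T}-\vartheta(z))^{-1}$ to the deterministic vectors.*

Parts (i) and (ii) are proved in Appendices A.3 and A.4.

**The lattice term.** The function $A_p$ is $\sqrt p$ times a Riemann sum of mesh $h/\sqrt p$ for $\int f\phi=0$. Hence $|A_p|\le h\,\mathrm{TV}(f\phi)$. Suppose that $f$ is locally absolutely continuous apart from finitely many jumps $J_k$ at points $\tau_k$, where it takes the midpoint value. The Euler–Maclaurin formula and the Riemann–Lebesgue lemma give, uniformly in $s$,

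$$A_p(s)=\sum_kJ_k\,\phi(\tau_k)\operatorname{saw}(s-\sqrt p\,\tau_k)+o(1). \tag{3}$$

Here $\operatorname{saw}$ is $h$-periodic, equals $h/2-s$ on $(0,h)$, and vanishes at $0$. Thus (2) is an operator-norm analogue of Esseen's Edgeworth expansion for lattice sums (Esseen, 1945).

**Isolated eigenvalues.** In fixed dimension, the eigenvalues of a kernel matrix follow those of its population operator (Koltchinskii and Giné, 2000). Here they are displaced by the map $\lambda$, in the way that subordination functions displace outliers in free probability (Belinschi et al., 2017).

**Theorem 2 (Spikes and their eigenvectors).** *Under Assumptions 1 and 2, $\|K\|=O(1)$ almost surely. Let $J$ be a compact interval disjoint from $\operatorname{supp}\omega$. Suppose that the endpoints of $\vartheta(J)$ stay at a distance bounded below from the spectrum of $\bar{\mathcal T}$.*

*Then, almost surely for large $n$, $K$ has exactly as many eigenvalues in $J$ as $\bar{\mathcal T}$ has in $\vartheta(J)$. For regular $u,w$, almost surely,*

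$$u^{\mathsf T}1_J(K)\,w-\big\langle u,(\lambda'1_{\vartheta(J)})(\bar{\mathcal T})\,w\big\rangle\to0 .$$

Appendix A.5 contains the proof. Each eigenvalue $\theta\in\mathcal O$ of $\bar{\mathcal T}$ thus produces a spike at $\lambda(\theta)$, and its squared alignments are multiplied by $\lambda'(\theta)$.

**Closed form without the lattice term.** When $A_p$ is negligible, $\bar Q$ can be written as a matrix. All corollaries are proved in Appendix A.6.

**Corollary 1 (Skewness correction).** *Let Assumptions 1 and 2 hold. Suppose that $\zeta$ is non-lattice or that $f$ is locally absolutely continuous. Put $B=a_1M+\frac{a_2\kappa_3}{\sqrt{2p}}\mathbf 1_p\mathbf 1_n^{\mathsf T}$. Then*

$$Q\leftrightarrow\left[\frac Im+\frac{a_1M^{\mathsf T}M}{p}-\frac{m}{c+a_1m}\frac{B^{\mathsf T}B}{p}+\Big(\frac{\kappa_3^2a_3}{\sqrt6}-\frac{a_2^2(\kappa-1-\kappa_3^2)m}{2c}\Big)\frac{\mathbf 1_n\mathbf 1_n^{\mathsf T}}{p}\right]^{-1}.$$

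For $M=\mu v^{\mathsf T}$ and $\kappa_3=0$, two applications of the Sherman–Morrison formula turn this into Theorem 1 of LCM. For $\kappa_3\ne0$ the two formulas already differ when $f(t)=t^3-3t$ and $\mu=0$.

The informative spike of LCM is recovered in the same way. In the setting of Corollary 1, let $M=\mu v^{\mathsf T}$, $\|\mu\|^2\to\rho>0$, $a_1>0$ and $a_2=\kappa_3a_3=0$. Then (2) reduces to $a_1S$, whose operator has the same nonzero eigenvalues as $\frac{a_1n}p(I+\mu\mu^{\mathsf T})$. The largest tends to $\theta=a_1(1+\rho)/c$ and has eigenvector $(\mu^{\mathsf T}\mathbf x_i)_i$.

By Theorem 2, there is a spike if and only if $\theta\in\mathcal O$. It lies at $\lambda(\theta)$, and its squared alignment with $v/\sqrt n$ tends to $\frac{\rho}{1+\rho}\lambda'(\theta)$. These are the values in Corollary 2 of LCM, which are therefore correct for their discontinuous operators under, for instance, Gaussian noise.

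## 4 Spectral clustering of binarized discrete data

In this section $f=\operatorname{sign}$. Then $a_1=\sqrt{2/\pi}$, $a_2=0$, $a_3=-a_1/\sqrt6$ and $\nu=1$. By (3), $A_p=a_1\operatorname{saw}+o(1)$.

### 4.1 Arbitrarily many spurious spikes

Each Fourier mode of the sawtooth can contribute a pair of eigenvalues to $\bar{\mathcal T}$.

**Corollary 2 (A harmonic sequence of spikes).** *Let $M=0$, and let $\zeta$ be a standardized Bernoulli variable with irrational parameter $b$, so that $h=1/(b(1-b))$. Put*

$$\theta_0=-\frac{a_1\kappa_3^2}{6c},\qquad \theta_j=\frac{a_1h}{2\pi c\,j}\quad(j\in\mathbb Z\setminus\{0\}).$$

*Almost surely, the limits of eigenvalues of $K$ outside $\operatorname{supp}\omega$ are, with multiplicity, the numbers $\lambda(\theta_j)$ with $\theta_j\in\mathcal O$.*

The set $\mathcal O$ contains every $\theta$ of large modulus and does not depend on $b$. For fixed $c$, the number of spikes on each side of the bulk therefore tends to infinity as $b\to0$. No correction of bounded rank can describe the spikes for all noise laws.

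### 4.2 An informative spike at vanishing signal

The example in the introduction shows that quantization can erase a signal. It can also amplify one, because an arbitrarily small signal decides the sign whenever $\mathbf z_i^{\mathsf T}\mathbf z_j=0$.

**Corollary 3 (No signal threshold).** *Let $\zeta$ be uniform on $\{\pm1\}$, let $p$ be a multiple of $4$, and let $c\le1/17$. Take $\mu_i=v_i\varepsilon_p\mathbf 1_p/\sqrt p$, with $v\in\{\pm1\}^n$ and $0<\varepsilon_p\to0$. Then, almost surely, the largest eigenvalue of $K$ is isolated, and its unit eigenvector $\hat v$ satisfies*

$$\liminf_{n\to\infty}|\hat v^{\mathsf T}v|^2/n>0.$$

For the linear kernel, this alignment vanishes whenever $\rho\le\sqrt c$. The optimality of linear $f$ stated in Remark 1 of LCM thus fails for lattice noise. This is a statement about the spectral method only, since with exactly discrete noise the raw data reveal the labels directly.

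## 5 Concluding remarks

The limiting bulk of a sparsified or quantized Gram matrix is universal, but its spikes are not. They depend on the third and fourth moments of the noise and, when the kernel has jumps, on the lattice that carries the noise. Formula (2) accounts for all of this dependence.

We have assumed a fixed kernel of polynomial growth and $n$ proportional to $p$. Kernels whose sparsity grows with $n$, and the fluctuations of the new spikes, are not treated here.

## A Proofs and related discussions

### A.1 Conventions and tools

The constants $C$ and $\epsilon>0$ may change from line to line, and estimates are uniform in the sample indices. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec b$ if $|X|\le n^\delta b$ w.o.p. for every $\delta>0$. The $L^q$ norm is $\|\cdot\|_q$, and $\mathbb E_i$ integrates over $\mathbf z_i$ only.

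Every variable whose expectation is taken in the matrix arguments satisfies $\|X\|_q\le C_qn^C$. Exceptional events can therefore be discarded, and bounds that hold w.o.p. pass to conditional expectations.

We use four standard facts.

**(T1)** The matrix $W=Z^{\mathsf T}Z/p$ satisfies $\|W\|\le C$ w.o.p. This is (1.9a) of Bai and Silverstein (2004), after truncating the entries at $n^{1/4}$.

**(T2)** Let $F$ be a function of independent variables, and let $F_i$ not depend on the $i$th. For $q\ge2$,

$$\|F-\mathbb EF\|_q\le C_q\Big\|\Big(\sum_i|F-F_i|^2\Big)^{1/2}\Big\|_q .$$

This is Burkholder's inequality followed by Stein's inequality for conditional expectations. In particular, $\|b^{\mathsf T}\mathbf z_i\|_q\le C_q\|b\|$.

**(T3)** Let $y_i$ be at most $n$ independent vectors in a separable Hilbert space, with $\|y_i\|\le b$ w.o.p. Then, w.o.p.,

$$\Big\|\sum y_i\otimes y_i\Big\|\le2\Big\|\sum\mathbb E\,y_i\otimes y_i\Big\|+2b^2\log^2n .$$

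This follows from Tropp (2015, Theorem 7.2.1) by truncation and finite-dimensional approximation. Raising the top eigenvalue of the mean by $b^2\log^2n$ makes its intrinsic dimension at most $n+1$.

**(T4)** Let $k_i=Ke_i$, and let $Q^{(i)}$ be the resolvent of the $i$th minor, padded with zeros. Then

$$-1/Q_{ii}=z+k_i^{\mathsf T}Q^{(i)}k_i,\qquad Qe_i=Q_{ii}(e_i-Q^{(i)}k_i),\qquad Q-Q^{(i)}=Qe_ie_i^{\mathsf T}Q/Q_{ii}.$$

We also record some properties of $m$. Equation (1) reads $P(z,m)=0$, where

$$P(z,m)=(c+a_1m)\Big(1+zm+\frac{\nu-a_1^2}{c}m^2\Big)+a_1^2m^2 .$$

Off $\operatorname{supp}\omega$, this forces $m\ne0$ and $c+a_1m\ne0$. Hence $\vartheta\notin\{0,a_1/c\}$, $\lambda(\vartheta(z))=z$ and $\lambda'(\vartheta)\vartheta'=1$. It follows that $m(z)$ is a simple root of $P(z,\cdot)$, and that $\lambda'(\vartheta(z))=m^2/m'>0$ for real $z$.

Conversely, near $\theta\in\mathcal O$ the local inverse of $\lambda$ preserves the upper half-plane. By uniqueness it equals $\vartheta$. It is real on the real axis, so $\lambda(\theta)\notin\operatorname{supp}\omega$.

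The next lemma follows the decoupling method of Kaushik et al. (2025), in the matrix Chernoff form of Fernandez and Zhu (2026).

**Lemma 1.** *Let $R$ be a kernel matrix with polynomially bounded moments and $\|Re_i\|\prec n^{-\epsilon}$. Then $\|R\|\le8\|\mathcal T_R\|+n^{-\epsilon/2}$ w.o.p.*

*Proof.* Fix $I\subset[n]$ and put $b=n^{-3\epsilon/4}$. The vectors $y_i=(R_{ij}(\mathbf z_i,\cdot))_{j\notin I}\in\mathcal H$, for $i\in I$, are independent and have norm at most $b$ w.o.p. They satisfy $\sum_i\mathbb E|\langle y_i,u\rangle|^2\le\|\mathcal T_R\|^2\|u\|_{\mathcal H}^2$. By (T3), their Gram matrix $\Gamma$ has norm at most $2\|\mathcal T_R\|^2+2b^2\log^2n$ w.o.p.

Given $(\mathbf z_i)_{i\in I}$, the columns of the block $R_{I\times I^c}$ are independent, and their second moment matrices sum to $\Gamma$. By (T3) again, w.o.p. uniformly in $I$,

$$\|R_{I\times I^c}\|\le t:=2\|\mathcal T_R\|+3b\log n .$$

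Finally, $R$ is four times the average over $I$ of these blocks, padded with zeros. By convexity, $\mathbb E(\|R\|-4t)_+=O(n^{-D})$ for every $D$. ∎

### A.2 A reference matrix

We compare $K$ with a multilinear matrix $K^\circ$. For polynomial kernels, this replacement is due to Fan and Montanari (2019). To reach unbounded degree we use the product device of McLeish (1974).

Let $Y$ have a Schwartz density $\rho_Y$ that is positive on $[-\frac12,\frac12]$ and has Fourier transform supported in $[-1,1]$. Put $L=p^{\epsilon_0}$ and

$$f_L(t)=\mathbb E\,(f1_{[-L,L]})(t+Y/L)=\int_{-L}^Le^{\mathrm i\xi t}\hat f_L(\xi)\,d\xi,\qquad \int|\hat f_L|\le L^C.$$

The exponents in the factors $L^C$ depend only on $f$. We choose $\epsilon_0$ so small that all these factors are at most $p^{1/10}$.

Let $\alpha_l=a_l(f_L)$ and $\nu_L=\sum_{l\ge1}\alpha_l^2$. Since $a_l(e^{\mathrm i\xi\cdot})=(\mathrm i\xi)^le^{-\xi^2/2}/\sqrt{l!}$, we have $\alpha_l^2\,l!\le L^{2l+C}$. Let $\sigma_l$ be the $l$th elementary symmetric polynomial, and let $\circ$ be the entry-wise product. Define

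$$K^\circ_{ij}=\frac{1_{i\ne j}}{\sqrt p}\sum_{l=1}^p\alpha_l\sqrt{\frac{l!}{p^l}}\;\sigma_l(\mathbf z_i\circ\mathbf z_j),\qquad G(z)=(K^\circ-z)^{-1}.$$

For a given $i$, let $k$ and $\ell$ be the $i$th columns of $K^\circ$ and $W$ without their $i$th entries. Let $W'$ be the $i$th minor of $W$.

**Lemma 2.** *Under Assumption 1, the following hold.*

*(a) $\alpha_1\to a_1$, $\nu_L\to\nu$ and $\|\mathcal T_{K^\circ}-\frac{a_1}c\mathcal P\|\to0$.*

*(b) For some deterministic $\delta_n\to0$, $\max_i\|(K-K^\circ)e_i\|\le\delta_n$ w.o.p. Under Assumption 2 one can take $\delta_n=n^{-\epsilon}$.*

*(c) $\mathbb E_i\ell\ell^{\mathsf T}=W'/p$, $\ \mathbb E_ik\ell^{\mathsf T}=\alpha_1W'/p$, and*

$$\big\|p\,\mathbb E_ikk^{\mathsf T}-\alpha_1^2W'-(\nu_L-\alpha_1^2)I\big\|\prec n^{-\epsilon}.$$

*(d) If $A$ is independent of $\mathbf z_i$, $\|A\|\le1$ and $y,y'\in\{k,\ell\}$, then $y^{\mathsf T}Ay'-\mathbb E_i\,y^{\mathsf T}Ay'\prec n^{-\epsilon}$.*

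*Proof.* Put $y=\mathbf z_i\circ\mathbf z_j$ and $\Pi_\xi=e^{-\xi^2/2}\prod_a(1+\mathrm i\xi y_a/\sqrt p)$. Then $\sqrt pK^\circ_{ij}=\int\Pi_\xi\hat f_L\,d\xi-\alpha_0$. For $|\xi|\le L$, independence gives $\mathbb E|\Pi_\xi|^q\le\exp(C_q\xi^4/p)=O(1)$.

Since $|\log(1+\mathrm is)-\mathrm is-s^2/2|\le|s|^3/3$ for real $s$, we can write $\Pi_\xi=e^{\mathrm i\xi\sum_a y_a/\sqrt p}e^V$ with

$$|V|\le\frac{\xi^2}{2p}\Big|\sum_a(y_a^2-1)\Big|+\frac{|\xi|^3}{3p^{3/2}}\sum_a|y_a|^3 .$$

The inequality $|e^V-1|\le|V|(1+|e^V|)$ now yields

$$\big\|\sqrt pK^\circ_{ij}-f_L(\mathbf z_i^{\mathsf T}\mathbf z_j/\sqrt p)+\alpha_0\big\|_q\le C_qL^Cp^{-1/2}. \tag{4}$$

*Part (b).* W.o.p., $\mathbf z_i$ satisfies $|\|\mathbf z_i\|^2/p-1|\le p^{-1/3}$, $\|\mathbf z_i\|_\infty\le p^{1/6}$ and $\max_j|\mu_j^{\mathsf T}\mathbf z_i|\le p^{1/6}$. Condition on such a value.

Then $X=\mathbf z_i^{\mathsf T}\mathbf z_j/\sqrt p$ has bounded moments. By the Berry–Esseen theorem, its law is within $Cp^{-1/3}$ of $\mathcal N(0,1)$ in Kolmogorov distance. Also, $\Delta=\mathbf x_i^{\mathsf T}\mathbf x_j/\sqrt p-X$ has $\|\Delta\|_q\le C_qp^{-1/3}$.

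Let $r=L^{-1/2}$ and $1\le R\le L/2$. An interval of length $r$ contains $X$ with probability at most $Cr$. Outside an event of probability $CR^{-2}$, we have $|X|\le R$, $|\Delta|\le r$ and $|Y|/L\le r$. The Jensen and Cauchy–Schwarz inequalities give

$$\mathbb E_j|f(X+\Delta)-f_L(X)|^2\le\frac CR+CR^C\sum_{s\in\mathbb Z,\ |sr|\le R+1}r\operatorname{osc}\big(f;[(s-1)r,(s+2)r]\big).$$

For fixed $R$, the sum tends to zero by Riemann integrability. Under Assumption 2 it is at most $CrR^C$, and taking $R$ to be a small power of $L$ gives a polynomial rate. The same bound with $X$ Gaussian and $\Delta=0$ controls $\|f-f_L\|_{L^2(\phi)}$, and hence $\alpha_0$.

Given $\mathbf z_i$, the terms $|f(X+\Delta)-f_L(X)|^2$ are independent in $j$ and have bounded moments. By (T2), their average is within $O_\prec(n^{-1/2})$ of its mean. Together with (4), this proves (b).

*Part (a).* We have just seen that $f_L\to f$ in $L^2(\phi)$. Every off-diagonal block of $\mathcal T_{K^\circ}$ equals $p^{-1/2}\sum_l\alpha_l\sqrt{l!/p^l}\,P_l$, where $P_l$ projects onto the multilinear forms of degree $l$. These projections are mutually orthogonal, and $l!/p^l$ is nonincreasing for $l\le p$. The block is therefore $\alpha_1P_1/p+O(p^{-3/2})$, which proves (a).

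*Part (c).* Orthogonality gives the first two identities, and also

$$p\,\mathbb E_ik_jk_{j'}=\sum_{l=1}^p\alpha_l^2\,l!\,p^{-l}\sigma_l(\mathbf z_j\circ\mathbf z_{j'}).$$

Consider first $j\ne j'$. Burkholder's inequality applied to $\sigma_l(y)=\sum_ay_a\sigma_{l-1}(y_1,\dots,y_{a-1})$ gives $\|\sigma_l\|_q\le(C_q\sqrt p)^l$ by induction. The terms with $l\ge3$ therefore sum to $O_\prec(L^Cp^{-3/2})$, and they are negligible in Frobenius norm. The term $l=2$ is a kernel matrix with columns of norm $O_\prec(n^{-1/2})$ and population operator of norm $O(1/n)$. It is negligible by Lemma 1. The term $l=1$ is $\alpha_1^2W_{jj'}$.

For $j=j'$, use (4) and Lindeberg replacement of $\mathbf z_i$ by a Gaussian vector. The first three derivatives of $(f_L-\alpha_0)^2$ are bounded by $L^C$, and $W_{jj}-1\prec p^{-1/2}$. Hence $p\,\mathbb E_ik_j^2-\nu_L\prec L^Cp^{-1/2}$.

*Part (d).* By (4), we may take both vectors to be of the form $y(\mathbf z_i)=(g(\mathbf z_i^{\mathsf T}\mathbf z_j/\sqrt p)/\sqrt p)_j$, where $g=f_L-\alpha_0$ or $g(t)=t$. Let $F=y^{\mathsf T}Ay'$, and let $F_a$ be its value when the $a$th coordinate of $\mathbf z_i$ is set to zero.

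Work on the event $\|W\|\le C$, $\max|Z_{aj}|\le L$. Along the segments joining these arguments,

$$\|y\|\le L^C,\qquad \|\nabla y\|\le L^Cp^{-1/2},\qquad\|\partial_a^2y\|\le L^C/p .$$

Thus $\|\nabla F\|\le L^Cp^{-1/2}$ and $|\partial_a^2F|\le L^C/p$. Taylor's formula gives $\sum_a|F-F_a|^2\le L^C/p$. Now apply (T2) conditionally on the other samples. ∎

Put $m_n=\frac1n\mathbb E\operatorname{tr}G$ and $\gamma(z)=c/(c+a_1m(z))$.

**Lemma 3.** *(a) For fixed non-real $z$, we have $m_n\to m$ and $1/G_{ii}-1/m_n\prec n^{-\epsilon}$. For every $\delta>0$, $|W_{ii}-k^{\mathsf T}G^{(i)}\ell-\gamma|\le\delta$ w.o.p.*

*(b) If $J$ is a compact interval disjoint from $\operatorname{supp}\omega$, then w.o.p. $K^\circ$ has at most $n^{1-\epsilon}$ eigenvalues in $J$.*

*Proof.* Let $|z|\le C$ and $\eta=\Im z\ge1/n$. Write $\approx$ for equality up to $O_\prec(n^{-\epsilon}\eta^{-C})$. Set $g=\frac1n\operatorname{tr}G$, $t=\frac1p\operatorname{tr}GW$ and $c_n=p/n$. Since $G-G^{(i)}$ has rank one, (T2) gives $g\approx m_n$, and Lemma 2(c,d) gives

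$$-1/G_{ii}\approx z+\alpha_1^2t+(\nu_L-\alpha_1^2)g/c_n,\qquad k^{\mathsf T}G^{(i)}\ell\approx\alpha_1t .$$

By (T4), $(GW)_{ii}=G_{ii}(W_{ii}-k^{\mathsf T}G^{(i)}\ell)$. Averaging over $i$, we obtain

$$-1\approx g\big(z+\alpha_1^2t+(\nu_L-\alpha_1^2)g/c_n\big),\qquad(c_n+\alpha_1g)\,t\approx g .$$

Eliminating $t$ gives

$$P_n(z,m_n)=O(n^{-\epsilon}\eta^{-C}), \tag{5}$$

where $P_n$ is $P$ with parameters $(c_n,\alpha_1,\nu_L)$.

For fixed $z$, $\Im m_n$ is bounded below because $\frac1n\mathbb E\operatorname{tr}(K^\circ)^2\le C$. Uniqueness in (1) then gives $m_n\to m$. The other claims in (a) follow from the displayed relations.

For (b), let $\Re z\in J$ and $n^{-\epsilon'}\le\eta\le1$, with $\epsilon'$ so small that the error in (5) is $o(\eta)$. The root $m(z)$ is simple, uniformly on $J+\mathrm i[0,1]$. Continuity in $\eta$, starting from $\eta=1$, therefore gives $m_n-m\to0$ uniformly in this region.

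Now take $\eta=n^{-\epsilon'}$ and subtract from (5) its complex conjugate. Since $P_n$ has real coefficients, we get $(\partial_mP+o(1))\Im m_n=O(\eta)$. Thus $\Im g\le C\eta$ w.o.p. Cover $J$ by $O(1/\eta)$ intervals of length $\eta$. Each contains at most $2n\eta\,\Im g\le Cn\eta^2$ eigenvalues. ∎

### A.3 Proof of Theorem 1(i)

Enlarge $\delta_n$ so that it is at least a small enough negative power of $n$. By Lemma 2, w.o.p.,

$$\|k_i\|\le C,\qquad|k_i^{\mathsf T}b|\le C\delta_n\|b\|,\qquad|1/Q_{ii}-1/m_n|\le C\delta_n, \tag{6}$$

for any vector $b$ independent of $\mathbf z_i$. Indeed, Lemma 2(b) allows us to replace $k_i$ by $k$. For the first two bounds, apply Lemma 2(c,d) with $A=I$ and $A=\bar bb^{\mathsf T}/\|b\|^2$. For the third, apply it to $Q^{(i)}-G^{(i)}$, which has bounded norm and Frobenius norm at most $C\delta_n\sqrt n$. Then use (T4) and Lemma 3(a).

*The mean.* Let $y=(\mathcal T_K-\vartheta)^{-1}u$, so that $\|y\|_{\mathcal H}\le C$. Its entries have polynomially bounded moments, by $y=(\mathcal T_Ky-u)/\vartheta$ and the Cauchy–Schwarz inequality.

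Put $r_i=\mathbb E_i[y_ik_i]$. This vector is independent of $\mathbf z_i$ and has zero $i$th entry. It satisfies $\|r_i\|\le C\|y_i\|_2$ w.o.p., and $\sum_ir_i=\mathcal T_Ky$.

Multiply the identity $(Qw)_i/Q_{ii}=w_i-k_i^{\mathsf T}Q^{(i)}w$ by $y_i$ and sum over $i$. Since $Q^{(i)}w$ is independent of $\mathbf z_i$,

$$\mathbb E\sum_i\frac{y_i(Qw)_i}{Q_{ii}}=\mathbb E\,y^{\mathsf T}w-\sum_i\mathbb E\,r_i^{\mathsf T}Q^{(i)}w .$$

By (6), the left side is $-\vartheta\,\mathbb E\,y^{\mathsf T}Qw+o(1)$. On the right side, (T4) and (6) give, w.o.p.,

$$\sum_i|r_i^{\mathsf T}(Q-Q^{(i)})w|=\sum_i|r_i^{\mathsf T}Q^{(i)}k_i|\,|(Qw)_i|\le C\delta_n\|y\|_{\mathcal H}\|w\| .$$

Hence $\mathbb E\,((\mathcal T_K-\vartheta)y)^{\mathsf T}Qw=\mathbb E\,y^{\mathsf T}w+o(1)$. As $\mathcal T_K$ is real and symmetric, this says

$$\mathbb E\,u^{\mathsf T}Qw=\langle u,(\mathcal T_K-\vartheta)^{-1}w\rangle+o(1).$$

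*The fluctuation.* Put $F=u^{\mathsf T}Qw$ and $F_i=u^{\mathsf T}Q^{(i)}w+m_nu_i^0w_i^0$. Let

$$U_i=(Qu)_i/Q_{ii}=u_i-k_i^{\mathsf T}Q^{(i)}u,$$

and define $V_i$ in the same way from $w$. Then $F-F_i=Q_{ii}U_iV_i-m_nu_i^0w_i^0$.

Regular vectors have bounded Euclidean norm w.o.p., by (T2). So (6) gives $\sum_i|U_i|^2\le C$ and $|U_i-u_i^0|\le C\delta_n$ w.o.p., and likewise for $V_i$. Thus $\sum_i|F-F_i|^2\le C\delta_n^2$ w.o.p. By (T2), $\|F-\mathbb EF\|_q\le C_q\delta_n$. This gives convergence in probability, and almost sure convergence when $\delta_n=n^{-\epsilon}$. ∎

These estimates are uniform over deterministic unit vectors. Averaging over the singular vectors of $A$ therefore gives the trace statement in $Q\leftrightarrow\bar Q$. The proof also applies with $K^\circ$ in place of $K$.

### A.4 Proof of Theorem 1(ii)

In this section, $\|\cdot\|$ applied to a function of $(\mathbf z,\mathbf z')$ is the norm of its integral operator on $L^2$. This norm is at most the $L^2$ norm of the function, and

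$$0\le\mathsf k\le\mathsf k'\quad\Longrightarrow\quad\|\mathsf k\|\le\|\mathsf k'\|. \tag{7}$$

Note that $\|\mathbf z^{\mathsf T}\mathbf z'\|=1$, so $\|\bar k_{ij}\|\le C$. An $n\times n$ block operator has norm at most $n$ times that of its largest block, and the block diagonal of $\bar{\mathcal T}$ has norm $O(1/p)$. It therefore suffices to prove, uniformly in $i,j$, that

$$\|\sqrt p\,f(S/\sqrt p)-\bar k_{ij}\|\to0 .$$

Write $\psi'=\psi(\mathbf z')$. For a function $g$, define

$$\mathcal G[g]=\sqrt p\,a_0(g)+a_1(g)S+\frac{a_2(g)}{\sqrt2}(\psi+\psi')+\frac{\kappa_3^2a_3(g)}{\sqrt6}.$$

**Step 1: one coordinate.** Let $\varrho(t)$ be the operator norm of the kernel $e^{\mathrm it\zeta\zeta'}$. It is continuous in $t$. The kernel has Hilbert–Schmidt norm one, so $\varrho(t)\le1$, with equality exactly when the kernel has rank one.

By considering $2\times2$ minors, rank one means that $t(\zeta_1-\zeta_2)(\zeta_3-\zeta_4)\in2\pi\mathbb Z$ for all points $\zeta_1,\dots,\zeta_4$ of the support. If $h=0$, this happens only at $t=0$. If $h>0$, it happens exactly for $t\in(2\pi/h)\mathbb Z$. In that case $\varrho$ has period $2\pi/h$, because $\zeta\zeta'\equiv b\zeta+b\zeta'-b^2\pmod h$.

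For small $t$, write

$$e^{\mathrm it\zeta\zeta'}=\Gamma_t\big[(1+r(\zeta))(1+r(\zeta'))+D(\zeta,\zeta')\big],$$

where $\Gamma_t=\mathbb Ee^{\mathrm it\zeta\zeta'}$, $\mathbb Er=0$, and $D$ has mean zero in each variable. Taylor expansion gives, in $L^2$,

$$\Gamma_t=1-\frac{t^2}2-\frac{\mathrm i\kappa_3^2t^3}6+O(t^4),\qquad r=-\frac{t^2}2(\zeta^2-1)+O(|t|^3),\qquad D=\mathrm it\zeta\zeta'+O(t^2).$$

Split $L^2$ into constants and mean-zero functions. The bracket then has diagonal blocks $1$ and $O(|t|)$, and off-diagonal blocks $O(t^2)$. Hence $\varrho(t)\le|\Gamma_t|(1+O(t^4))\le e^{-t^2/4}$ near zero.

The difference $S-\mathbf z^{\mathsf T}\mathbf z'$ is a function of $\mathbf z$ plus a function of $\mathbf z'$. Therefore $\|e^{\mathrm itS}\|=\varrho(t)^p$ for all $t$.

**Step 2: low frequencies.** We claim that, for $|\xi|\le\log p$ and $t=\xi/\sqrt p$,

$$\|\sqrt p\,e^{\mathrm itS}-\mathcal G[e^{\mathrm i\xi\cdot}]\|\le C\xi^2p^{-1/2}\log^Cp. \tag{8}$$

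Expand $e^{\mathrm it\mathbf z^{\mathsf T}\mathbf z'}=\Gamma_t^p\sum_l\mathcal E_l$, where $\mathcal E_l$ collects the terms with $l$ factors $D$. Then

$$\mathcal E_l=J_l\Big(\bigoplus_{|I|=l}D^{\otimes I}\Big)J_l^{\mathsf T},\qquad J_l\big((g_I)_I\big)=\sum_{|I|=l}g_I\prod_{a\notin I}(1+r(z_a)).$$

Here $g_I$ depends on the coordinates in $I\subset[p]$ and has mean zero in each of them.

When $r=0$, the map $J_l$ is an isometry $\iota_l$. The Hoeffding component of $(J_l-\iota_l)(g)$ on a set $I'$ of size $l+s$, with $s\ge1$, is $\sum_{I\subset I'}g_I\prod_{a\in I'\setminus I}r(z_a)$. By the Cauchy–Schwarz inequality,

$$\|J_l-\iota_l\|^2\le\sum_{s\ge1}\binom{l+s}l\frac{(p\|r\|_2^2)^s}{s!}\le C2^l\xi^4/p .$$

Up to errors of norm $O(\xi^2p^{-1}\log^Cp)$, we therefore have

$$\sum_{l\ge2}\mathcal E_l=0,\qquad\mathcal E_1=\mathrm it\,\mathbf z^{\mathsf T}\mathbf z',\qquad\mathcal E_0=1-\frac{\xi^2(\psi+\psi')}{2\sqrt p},\qquad\Gamma_t^p=e^{-\xi^2/2}\Big(1-\frac{\mathrm i\kappa_3^2\xi^3}{6\sqrt p}\Big).$$

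For $\mathcal E_0$ we used $\prod_a(1+r(z_a))=1+\sum_ar(z_a)+O_{L^2}(p\|r\|_2^2)$. This proves (8) when the means vanish.

In general, multiply by $e^{\mathrm it\Delta}$, where $\Delta=S-\mathbf z^{\mathsf T}\mathbf z'$. This preserves operator norms. The leading term $\sqrt p$ becomes $\sqrt p+\mathrm i\xi\Delta+O_{L^2}(\xi^2/\sqrt p)$. The kernels $1$ and $\psi+\psi'$ change by $O(|t|)$ in $L^2$. The kernel $\mathbf z^{\mathsf T}\mathbf z'$ changes by $O(|t|)$ in operator norm, because

$$\|(e^{\mathrm it\mu^{\mathsf T}\mathbf z}-1)\,b^{\mathsf T}\mathbf z\|_2\le|t|\,\|\mu^{\mathsf T}\mathbf z\|_4\|b^{\mathsf T}\mathbf z\|_4\le C|t|\,\|b\|.$$

This proves (8).

**Step 3: step functions, after smoothing the lattice.** As in the scalar case (Feller, 1971, §XVI.4), let $U$ be uniform on $[-\frac12,\frac12]$. Put

$$\mathcal D[g]=\sqrt p\,\mathbb E_Ug\big((S+hU)/\sqrt p\big)-\mathcal G[g].$$

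Then $\mathcal D[1]=0$. Averaging over $U$ multiplies $e^{\mathrm itS}$ by $\operatorname{sinc}(ht/2)$. This factor is $1+O(t^2)$ near zero, and it vanishes at every other point where $\varrho=1$. For fixed $T\ge1$, it follows that

$$\int_{|\xi|\le T\sqrt p}\|\mathcal D[e^{\mathrm i\xi\cdot}]\|\,\frac{d\xi}{|\xi|}\le C_Tp^{-1/3}. \tag{9}$$

Indeed, (8) handles $|\xi|\le\log p$. Beyond that range, $\mathcal G[e^{\mathrm i\xi\cdot}]$ is negligible. So is $\varrho(t)^p$, except near the nonzero points where $\varrho=1$. Each of these finitely many points contributes at most $C\sqrt p\int|s|e^{-ps^2/4}ds=O(p^{-1/2})$.

We now use band-limited majorants, in the manner of Beurling and Selberg. For a large constant $C$, set

$$H^\pm(s)=\mathbb P(Y\le s)\pm C\sum_{j\in\mathbb Z}\mathbb P(|Y|\ge|j|-1)\,\rho_Y(s-j).$$

Then $H^-\le1_{(0,\infty)}\le1_{[0,\infty)}\le H^+$, and the differences decay rapidly. The derivatives of $H^\pm$ are integrable, with Fourier support in $[-1,1]$.

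Let $g$ be $1_{(\tau,\infty)}$ or $1_{[\tau,\infty)}$, and let $g^\pm(s)=H^\pm(T\sqrt p\,(s-\tau))$. We can write

$$g^\pm(s)=g^\pm(0)+\int_{|\xi|\le T\sqrt p}\frac{e^{\mathrm i\xi s}-1}{\mathrm i\xi}\,b^\pm(\xi)\,d\xi,\qquad|b^\pm|\le C.$$

So (9) gives $\|\mathcal D[g^\pm]\|\le C_Tp^{-1/3}$. Fix a large $N_0$ and put $w(\tau)=(1+|\tau|)^{-N_0}$. For $l\le3$ we have $|a_l(g^\pm-g)|\le Cw(\tau)/(T\sqrt p)$, and hence $\|\mathcal G[g^\pm-g]\|\le Cw(\tau)/T$. Since $g^-\le g\le g^+$, property (7) gives, uniformly in $\tau$,

$$\|\mathcal D[g]\|\le Cw(\tau)/T+C_Tp^{-1/3}. \tag{10}$$

**Step 4: removing the smoothing.** Define $\bar k[g]=\mathcal G[g]$ if $h=0$. If $h>0$, define

$$\bar k[g]=\mathcal G[g]-\sqrt p\,a_0(g)+A_p[g](S),$$

where $A_p[g]$ is $A_p$ with $g$ in place of $f$. We claim that the step functions of Step 3 satisfy

$$\|\sqrt p\,g(S/\sqrt p)-\bar k[g]\|\le Cw(\tau)/T+C_Tp^{-1/3}. \tag{11}$$

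For $h=0$ this is (10), so let $h>0$.

Let $s^*$ be the point of $S+h(\mathbb Z+\frac12)$ that separates the points of $S+h\mathbb Z$ where $g(\cdot/\sqrt p)=0$ from those where it equals $1$. Then $|s^*-\tau\sqrt p|\le h/2$. With $\bar\Phi$ the Gaussian tail function,

$$g(S/\sqrt p)=\mathbb P_U(S+hU>s^*),\qquad A_p[g](S)=\sqrt p\,\bar\Phi(s^*/\sqrt p)+O(p^{-1/2}).$$

The second identity is the midpoint rule.

We next approximate $s^*$ by functions that are constant on a bounded number of product sets. Modulo $h$, we have $S\equiv\beta(\mathbf z)+\beta'(\mathbf z')$ for some functions $\beta,\beta'$ with values in $[0,h)$. Thus $s^*$ is a function of $\beta+\beta'$ with slope one, apart from jumps at two points $s_1,s_2\in[0,2h)$.

Cut the range of $\beta$ at the multiples of $h/N$ and at its quantiles of orders $j/N$. Cut the range of $\beta'$ at the multiples of $h/N$ and at the points $s_1-x$ and $s_2-x$, for every cut point $x$ of $\beta$. Make each cut point a cell of its own. This produces $O(N^2)$ rectangles.

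Each open cell of $\beta$ has probability at most $1/N$. For a given jump and a given cell of $\beta'$, at most one rectangle is split by that jump, and its $\beta$-cell is open. Hence, outside a set of probability $2/N$, the oscillation of $s^*$ on each rectangle is at most $2h/N$. Let $s^-\le s^*\le s^+$ be its infimum and supremum on each rectangle. With $N=\lceil T^2\rceil$, we get $\|s^+-s^-\|_2\le C/T$.

Restricting a kernel to a rectangle does not increase its norm. Apply (10) on each rectangle, with $T^5$ in place of $T$, and sum over the $O(T^4)$ rectangles. Moving the threshold by $O(p^{-1/2})$ changes $a_1,a_2,a_3$ by $O(p^{-1/2})$. So, up to the error allowed in (11),

$$\sqrt p\,\mathbb P_U(S+hU>s^\pm)=\sqrt p\,\bar\Phi(s^\pm/\sqrt p)+\mathcal G[g]-\sqrt p\,a_0(g).$$

Replacing $s^\pm$ by $s^*$ on the right costs at most $Cw(\tau)/T$ in $L^2$. Both kernels on the left are therefore within the allowed error of $\bar k[g]$. They enclose $\sqrt p\,g(S/\sqrt p)$, so (7) proves (11).

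**Step 5: superposition.** Make $f$ constant on each side of $[-p^\epsilon,p^\epsilon]$. The moments of $S/\sqrt p$ are bounded, so this changes $\sqrt pf(S/\sqrt p)$ and $\bar k[f]$ by $o(1)$.

The new function is a constant of size $O(p^{C\epsilon})$ plus a signed mixture of the two kinds of step function. The mixing measures are dominated by the variation measure $|df|$ on $[-p^\epsilon,p^\epsilon]$. Also, $\bar k[1]=\sqrt p+O(p^{-1/2})$. Integrating (11) gives

$$\|\sqrt p\,f(S/\sqrt p)-\bar k[f]\|\le\frac CT\int w\,|df|+C_Tp^{-1/3+C\epsilon}+o(1).$$

The integral is finite for large $N_0$, by Assumption 2. Take $\epsilon$ small, let $p\to\infty$, and then let $T\to\infty$. Since $a_0=0$, we have $\bar k[f]=\bar k_{ij}$. ∎

### A.5 Proof of Theorem 2

We first show that the reference matrix has no spikes. The idea is to bound the expected number of eigenvalues in an interval by a small multiple of the number in a slightly larger one.

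**Lemma 4.** *W.o.p., the spectrum of $K^\circ$ lies in any given neighborhood of $\operatorname{supp}\omega$.*

*Proof.* Take $i=1$, and let $H$ be the corresponding minor of $K^\circ$. Fix a compact interval $J$ disjoint from $\operatorname{supp}\omega$. Put

$$\Pi=1_J(H),\qquad N_J=\operatorname{tr}\Pi,\qquad\varsigma=\|\Pi k\|^2+\|\Pi\ell\|^2 .$$

Lemmas 2(c,d) and 3(b), together with interlacing, give w.o.p.

$$\mathbb E_1\varsigma\le CN_J/n,\qquad\varsigma\le n^{-\epsilon}. \tag{12}$$

The same $\epsilon$ works for all subintervals of $J$. Below, $\varphi$ is smooth and supported in the interior of $J$.

*Expansion of one entry.* Split

$$k^{\mathsf T}(H-z)^{-1}k=s_0+s_1,\qquad k^{\mathsf T}(H-z)^{-1}\ell=t_0+t_1,$$

where $s_1,t_1$ are the contributions of the range of $\Pi$. Put $\tilde m=-1/(z+s_0)$ and $\tilde\gamma=W_{11}-t_0$.

The functions $s_0,t_0$ are analytic, and w.o.p. locally bounded, on $(\mathbb C\setminus\mathbb R)\cup\operatorname{int}J$. By Montel's theorem, control at finitely many non-real points gives any prescribed accuracy on a compact subset. So Lemma 3(a) and (12) show that, for every $\delta>0$, w.o.p.

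$$|\tilde m-m|+|\tilde\gamma-\gamma|\le\delta$$

on a fixed complex neighborhood of $\operatorname{supp}\varphi$. On that neighborhood, $G_{11}=\tilde m+\tilde ms_1G_{11}$ and $(GW)_{11}=G_{11}(\tilde\gamma-t_1)$. Hence, with errors $O(\varsigma^2/|\Im z|^3)$,

$$G_{11}=\tilde m+\tilde m^2s_1,\qquad(GW)_{11}=\tilde m\tilde\gamma+\tilde m^2\tilde\gamma s_1-\tilde mt_1 .$$

Apply the Helffer–Sjöstrand formula, with an extension of $\varphi$ that is supported in this neighborhood and satisfies $\bar\partial\tilde\varphi=O(|\Im z|^3)$. The analytic terms integrate to zero. We obtain, w.o.p.,

$$\begin{aligned}\varphi(K^\circ)_{11}&=k^{\mathsf T}(\tilde m^2\varphi)(H)k+O(\varsigma^2),\\(\varphi(K^\circ)W)_{11}&=k^{\mathsf T}(\tilde m^2\tilde\gamma\varphi)(H)k-k^{\mathsf T}(\tilde m\varphi)(H)\ell+O(\varsigma^2).\end{aligned} \tag{13}$$

*Comparison with the minor.* Let $\tilde K$ be $K^\circ$ with $k$ replaced by $(I-\Pi)k$. The range of $\Pi$ is invariant under $\tilde K$. On its orthogonal complement, $\tilde K$ has no eigenvalue in $\operatorname{supp}\varphi$, because the Schur complement $1/\tilde m$ does not vanish there. Thus $\varphi(\tilde K)=0\oplus\varphi(H)$.

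By Fourier inversion and Duhamel's formula, the map $A\mapsto\varphi(A)$ is Lipschitz in trace norm. Therefore, w.o.p.,

$$\|\varphi(K^\circ)-0\oplus\varphi(H)\|_{\mathrm{tr}}\le C_\varphi\sqrt\varsigma. \tag{14}$$

By (12), and because $N_J$ is an integer,

$$\mathbb E\sqrt\varsigma+n\,\mathbb E\varsigma^2\le Cn^{-\epsilon}\,\mathbb EN_J+O(n^{-D}).$$

*Closing the equations.* Put $\mathsf N(\varphi)=\mathbb E\operatorname{tr}\varphi(H)$ and $\mathsf W(\varphi)=\mathbb E\operatorname{tr}\varphi(H)W'$. Put also

$$\mathsf S=\frac{a_1^2}c\mathsf W+\frac{\nu-a_1^2}c\mathsf N .$$

Write $\simeq$ for equality up to $o(1)\mathsf N(|\varphi|)+O(n^{-\epsilon}\mathbb EN_J+n^{-D})$.

In (13), replace $\tilde m,\tilde\gamma$ by $m,\gamma$. This costs $o(1)\big(k^{\mathsf T}|\varphi|(H)k+\ell^{\mathsf T}|\varphi|(H)\ell\big)$. Multiply by $n$ and take expectations. Using exchangeability and (14) on the left, and Lemma 2(c) on the right, we get

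$$\mathsf N(\varphi)\simeq\mathsf S(m^2\varphi),\qquad\mathsf W(\varphi)\simeq\mathsf S(m^2\gamma\varphi)-\frac{a_1}c\mathsf W(m\varphi).$$

Since $1+a_1m/c=1/\gamma$, these relations give $\mathsf W(\varphi/\gamma)\simeq\mathsf N(\gamma\varphi)$. Replacing $\varphi$ by $m^2\gamma\varphi$ gives $\mathsf W(m^2\varphi)\simeq\mathsf N(m^2\gamma^2\varphi)$. The first relation becomes

$$\mathsf N\Big(\Big[1-\frac{a_1^2}cm^2\gamma^2-\frac{\nu-a_1^2}cm^2\Big]\varphi\Big)\simeq0 .$$

The bracket equals $\lambda'(\vartheta)$, which is bounded below by a positive constant on $J$. For $\varphi\ge0$, the error $o(1)\mathsf N(\varphi)$ can therefore be absorbed. Hence, for every compact interval $J'\subset\operatorname{int}J$,

$$\mathbb EN_{J'}\le Cn^{-\epsilon}\,\mathbb EN_J+O(n^{-D}).$$

Iterating along finitely many nested intervals gives $\mathbb EN_{J'}=O(n^{-D})$ for every $D$. By (14), w.o.p. $K^\circ$ has no eigenvalue in any given compact set disjoint from $\operatorname{supp}\omega$.

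*Large eigenvalues.* The argument so far, including Lemma 3, used only Lemma 2(c,d), exchangeability, and the convergence of $(\alpha_1,\nu_L)$. It therefore applies to $s_nK^\circ$ for every convergent sequence $s_n\in[0,1]$.

Choose $R$ with $\operatorname{supp}\omega\subset(-R,R)$. By a subsequence argument, the probability that $sK^\circ$ has an eigenvalue of modulus in $[R,2R]$ is $O(n^{-D})$, uniformly in $s\in[0,1]$. Moreover $\|K^\circ\|_F\le n$ w.o.p. A union bound over $s=2^{-j}$, $0\le j\le C\log n$, gives $\|K^\circ\|<R$ w.o.p. ∎

*Reduction to finite rank.* Write $\bar{\mathcal T}=\frac{a_1n}p\mathcal P+\mathcal B$. The operator $\mathcal B$ has kernel $b_{ij}/p$, where $b_{ij}=\bar k_{ij}-a_1\mathbf z^{\mathsf T}\mathbf z'$ has bounded moments of all orders. In particular $\|\mathcal B\|_{\rm HS}\le C$.

Fix $\delta>0$. Let $u_1,\dots,u_r$ be real orthonormal eigenvectors of $\mathcal B$ for its eigenvalues $d_a$ with $|d_a|>\delta$. Then $r\le C/\delta^2$. The eigenvalue equation gives

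$$|u_{a,i}(\mathbf z)|\le\frac1{\delta p}\Big(\sum_j\mathbb E_{\mathbf z'}b_{ij}^2\Big)^{1/2},$$

so the $u_a$ are regular. With $U=[u_1,\dots,u_r]$ and $\Lambda=\operatorname{diag}(d_a)$, put

$$K_\delta=K^\circ+U\Lambda U^{\mathsf T},\qquad\mathcal T_\delta=\frac{a_1}c\mathcal P+\sum_ad_a\,u_a\otimes u_a .$$

Then $\|\bar{\mathcal T}-\mathcal T_\delta\|\le\delta+o(1)$.

The diagonal of $K-K_\delta$ is $O_\prec(1/n)$. By Lemma 2(b), its off-diagonal part $R$ has columns of norm $O_\prec(n^{-\epsilon})$. By Theorem 1(ii) and Lemma 2(a), $\|\mathcal T_R\|\le\delta+o(1)$. Lemma 1 now gives

$$\|K-K_\delta\|\le9\delta\quad\text{w.o.p.} \tag{15}$$

Together with Lemma 4, this shows that $\|K\|\le C$ w.o.p.

*Counting eigenvalues.* We use the determinant method of Benaych-Georges and Nadakuditi (2011). Define

$$\Delta_n(\theta)=\det\Big(I+\Lambda\big[\langle u_a,(\tfrac{a_1}c\mathcal P-\theta)^{-1}u_b\rangle\big]_{a,b}\Big).$$

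Apply Theorem 1(i) to $K^\circ$, and use Lemmas 2(a) and 4 and Vitali's theorem. Almost surely,

$$\det\big(I+\Lambda U^{\mathsf T}G(z)U\big)-\Delta_n(\vartheta(z))\to0$$

locally uniformly off $\operatorname{supp}\omega$. There, the zeros of the first determinant are the eigenvalues of $K_\delta$. The zeros of $\Delta_n$ off $\{0,a_1/c\}$ are the eigenvalues of $\mathcal T_\delta$. Both statements hold with multiplicity.

The $\Delta_n$ form a normal family and tend to $1$ at infinity uniformly in $n$, so no limit vanishes identically. Apply Hurwitz's theorem along subsequences. The eigenvalues of $K_\delta$ near $J$ then agree, with multiplicity and up to $o(1)$, with the images under $\lambda$ of the eigenvalues of $\mathcal T_\delta$ near $\vartheta(J)$.

For small $\delta$, the operators $\mathcal T_\delta$ and $\bar{\mathcal T}$ have the same number of eigenvalues in $\vartheta(J)$. Also, $K_\delta$ has spectral gaps around the endpoints of $J$ whose width does not depend on $\delta$. By (15), $K$ has such gaps too, and it has the same number of eigenvalues in $J$ as $K_\delta$.

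*Eigenvectors.* Consider the circle with diameter $J$. By the gaps just established, $u^{\mathsf T}Q(z)w$ and $\langle u,(\bar{\mathcal T}-\vartheta(z))^{-1}w\rangle$ are bounded and equicontinuous on it. By Theorem 1, their difference tends to zero uniformly, almost surely. Integrate around the circle. An eigenvalue $\theta\in\vartheta(J)$ of $\bar{\mathcal T}$ contributes the weight

$$-\frac1{2\pi\mathrm i}\oint\frac{dz}{\theta-\vartheta(z)}=\lambda'(\theta),$$

and the other eigenvalues contribute zero. ∎

### A.6 Proofs of the corollaries

**Corollary 1.** By (3), we may drop $A_p$. Split $\mathcal H$ into deterministic and mean-zero vectors. The two diagonal blocks of $\bar{\mathcal T}$ are

$$\frac1p\Big(a_1M^{\mathsf T}M+\frac{\kappa_3^2a_3}{\sqrt6}\mathbf 1_n\mathbf 1_n^{\mathsf T}\Big)\qquad\text{and}\qquad\frac{a_1n}p\mathcal P .$$

Write $\psi(\mathbf z)=\kappa_3\mathbf 1_p^{\mathsf T}\mathbf z/\sqrt p+\psi^\perp(\mathbf z)$. Then $\psi^\perp$ is orthogonal to the linear functions and has variance $\kappa-1-\kappa_3^2$. The off-diagonal block maps a deterministic $u$ to

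$$\frac1p\Big(Z^{\mathsf T}Bu+\frac{a_2}{\sqrt2}(\mathbf 1_n^{\mathsf T}u)\,(\psi^\perp(\mathbf z_i))_i\Big).$$

The operator $(\frac{a_1}c\mathcal P-\vartheta)^{-1}$ multiplies the first summand by $cm/(c+a_1m)$ and the second by $m$. Since $\|Z^{\mathsf T}b\|_{\mathcal H}^2=n\|b\|^2$, the Schur complement formula gives the result. ∎

**Corollary 2.** Write $z_a=\sqrt h\,(N_a-b)$ with $N_a\in\{0,1\}$, and put $\Theta=b^2p/2-b\sum_aN_a$. Then $\mathbf z^{\mathsf T}\mathbf z'\equiv h(\Theta+\Theta')\pmod h$.

Fix $j\ne0$. Since $b$ is irrational, both $\mathbb Ee^{2\pi\mathrm ij\Theta}$ and $\mathbb Ez_ae^{2\pi\mathrm ij\Theta}$ are exponentially small in $p$. So $\Theta+\Theta'$ equidistributes modulo one. Also, the functions $\varphi_j=\cos2\pi j\Theta+\sin2\pi j\Theta$, for $j\in\mathbb Z$, are asymptotically orthonormal and asymptotically orthogonal to the linear functions.

The Fourier series of the sawtooth reads

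$$\operatorname{saw}\big(h(\Theta+\Theta')\big)=\sum_{j\ge1}\frac h{\pi j}\sin2\pi j(\Theta+\Theta')=\sum_{j\ne0}\frac h{2\pi j}\,\varphi_j\varphi_j' .$$

By equidistribution, the $L^2$ norm of a tail of this series converges to its norm in $L^2[0,1]$, which can be made arbitrarily small. The constant in (2) equals $-a_1\kappa_3^2/6$.

Hence, up to an arbitrarily small error in norm, $\bar{\mathcal T}$ is the orthogonal sum of $\frac{a_1}c\mathcal P$ and a finite-rank operator with eigenvalues $\theta_j$, $|j|\le j_0$. Theorem 2 completes the proof. ∎

**Corollary 3.** Here $h=4$ and $\kappa_3=0$. Put $\chi=\prod_az_a$ and $g=v_i\mathbf 1_p^{\mathsf T}\mathbf z/\sqrt p$, and define $\chi',g'$ likewise from $(\mathbf z',v_j)$. Since $4$ divides $p$, we have $\mathbf z^{\mathsf T}\mathbf z'\equiv1-\chi\chi'\pmod4$. Moreover $\chi=(-1)^{\sqrt p\,g/2}$ is an even function of $g$.

We have $S=\mathbf z^{\mathsf T}\mathbf z'+\Delta$ with $\Delta=v_iv_j\varepsilon_p(g+g'+\varepsilon_p)$. When $|\Delta|<2$,

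$$\operatorname{saw}(S)=(1+\chi\chi')\operatorname{sign}\Delta-\Delta .$$

Consequently,

$$\bar k_{ij}/a_1=\mathbf z^{\mathsf T}\mathbf z'+v_iv_j(1+\chi\chi')\operatorname{sign}(g+g')+o_{L^2}(1).$$

Identify the subspace of vectors $(v_i\varphi(g_i)/\sqrt n)_i$ with $L^2(g)$. The label vector $v/\sqrt n$ corresponds to the function $1$. The projection $\mathcal P$ preserves this subspace and acts on it as the projection onto $g$. Thus

$$\frac c{a_1}\bar{\mathcal T}=\mathcal P+\mathcal K+o(1),$$

where $\mathcal K$ has kernel $(1+\chi\chi')\operatorname{sign}(g+g')$ on $L^2(g)$ and vanishes on the orthogonal complement.

The operator $\mathcal K$ exchanges even and odd functions. It is block diagonal with respect to the events $\chi=\pm1$. Each block has symmetric spectrum and Hilbert–Schmidt norm at most one, so $\|\mathcal K\|\le2^{-1/2}$. Flipping one coordinate shows that $\mathbb E\chi\chi'|g+g'|=O(p^{-1/2})$. Hence

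$$\langle1,\mathcal Kg\rangle=\tfrac12\mathbb E(1+\chi\chi')|g+g'|\to\pi^{-1/2}.$$

Let $s$ be the top eigenvalue of $\mathcal P+\mathcal K$. Compressing to the span of $1$ and $g$ gives

$$\liminf s\ge\tfrac12\big(1+\sqrt{1+4/\pi}\big)>\tfrac54 .$$

We also have $s<2$. By rank-one interlacing on $L^2(g)$, all other eigenvalues are at most $1$.

A top eigenvector is $\varphi=(1-\mathcal K/s)^{-1}g$, which has norm at most $3$. Only odd powers of $\mathcal K$ contribute to $\langle1,\varphi\rangle$. So, for large $p$,

$$\langle1,\varphi\rangle\ge\frac1s\Big(\pi^{-1/2}-o(1)-\frac{2^{-3/2}}{s^2-1/2}\Big)\ge\frac1{10}.$$

Finally, for $x\ge5/4$ and $c\le1/17$,

$$\lambda'(a_1x/c)=1-\frac c{(x-1)^2}-\frac{c(\pi/2-1)}{x^2}\ge1-16.4\,c>0 .$$

Apply Theorem 2 with $\vartheta(J)=[5a_1/(4c),C]$, where $C$ is so large that $J$ extends beyond $\|K\|$. The interval $J$ contains exactly one eigenvalue of $K$, which is therefore the largest. Its eigenvector satisfies

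$$\liminf_{n\to\infty}\frac{|\hat v^{\mathsf T}v|^2}{n}\ge\frac{1-16.4\,c}{900}>0 .\qquad∎$$
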